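# The Pass–Memory Trade-off for Generating Three or More Labels from Clicks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relevance labels can be generated from a click log by splitting $n$ URLs into $K$ ordered classes so as to maximize net agreement: the number of preferences respected minus the number reversed. For $K=2$, Agrawal et al. obtain the optimum from one counter per URL, which a single scan of the log supplies. We determine how far this can be extended. For every $K\ge3$, a randomized algorithm that makes $p$ passes over a worst-case log of polynomial length, with $S$ bits of memory and $n\le S\le n^2$, loses a factor $\Omega((n^2/S)^{1/(2p+1)})$. The bound is unconditional, and it holds even if the algorithm only outputs an ordering that is then segmented optimally for free. For $S\ge n\,\mathrm{polylog}\,n$ we match it up to polylogarithmic factors, by an algorithm that ends with an exhaustive search. In particular, with one pass and near-linear memory, the best ratio jumps from $1$ for two labels to $\tilde\Theta(n^{1/3})$ for three.

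**Categories and Subject Descriptors:** H.3.3 [Information Retrieval]: Search; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Click Logs, Graph Partitioning, Streaming Lower Bounds

## 1. INTRODUCTION

A user who clicks on one search result and skips another expresses a preference between them. Agrawal, Halverson, Kenthapadi, Mishra and Tsaparas [1] turn such preferences into training labels by solving MAXIMUM-ORDERED-PARTITION, which asks for the labeling of largest net agreement. For two labels they give an exact rule: a URL is relevant when it wins more comparisons than it loses. This rule never needs the preference graph. It can be run while the log is scanned, with one counter per URL.

For more labels, Agrawal et al. order the URLs and then segment the ordering. Two of their orderings are almost as cheap as the two-label rule. Δ-ORDER uses the same counters, and PAGERANK needs one scan per iteration and a few numbers per URL. Neither comes with a guarantee for three or more labels. It is natural to ask whether a better rule of similar cost would, and how much is gained from extra scans or memory. NP-hardness does not answer this, since it says nothing about how much of the log must be remembered.

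**Contributions:** We answer the question for worst-case logs of polynomial length, in which preferences may repeat, contradict each other and arrive in any order. For $p$ passes and $S$ bits, the governing quantity is

$$\rho=(n^2/S)^{1/(2p+1)}.$$

Our main result is that for $n\le S\le n^2$ and $K\ge3$, every algorithm has approximation ratio $\Omega(\rho)$, with an absolute constant. The bound covers any method that computes an ordering within these resources, even if the segmentation step sees the whole graph and may use any number of labels. So a constant ratio in a constant number of passes needs $\Omega(n^2)$ bits, and a constant ratio with $n^{2-\varepsilon}$ bits needs $\Omega(\log n)$ passes for fixed $\varepsilon>0$.

We then show that the exponent is exact. For $S\ge n\,\mathrm{polylog}\,n$, a randomized algorithm that uses only three labels achieves ratio $\rho\cdot\mathrm{polylog}\,n$. Its last step takes superpolynomial time. With near-linear memory, the optimal ratios for one, two and three passes are thus $n^{1/3}$, $n^{1/5}$ and $n^{1/7}$, up to polylogarithmic factors.

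## 2. RELATED WORK

**Ordered Partitions:** Zwicker [19] proved NP-hardness for every fixed $K\ge3$, a case left open in [1]. For $K=n$ the objective is the advantage over random for maximum acyclic subgraph. Charikar, Makarychev and Makarychev [6] approximate it within $O(\log n)$ through the cut norm, and Lemma 1 below adapts their argument.

**Orderings in Streams:** Chakrabarti et al. [5] show that approximating the minimum feedback arc set needs $\Omega(n^2)$ bits in one pass and $n^{1+\Omega(1/p)}/p^{O(1)}$ bits in $p$ passes. For the underlying reachability problem, near-quadratic bounds are known for $o(\sqrt{\log n})$ passes [7]. These results turn on a few backward edges, so they do not limit approximations of net agreement. Assadi et al. [4] give sublinear space bounds for estimating the size of the largest acyclic subgraph. We know of no earlier pass–memory trade-off for net agreement.

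**Linear Measurements:** The closest earlier work is by Kacham and Woodruff [11]. They show that recovering a rank-one matrix from Gaussian noise with $k$ linear measurements per round takes $\Omega(\log(n^2/k)/\log\log n)$ rounds. Simchowitz et al. [16] treat matrix–vector queries. From these papers we take the planted matrix and the plan of bounding the growth of information round by round. Our bound applies to arbitrary streaming algorithms and has the exact exponent for each $p$. Non-adaptive sketches for the value of related matrix norms are studied in [13].

Streaming algorithms can be converted to linear sketches when streams are extremely long [2, 14] or updates are modular [10]. A one-pass conversion is also available for polynomial length (see [18, Section 2.3]). We use none of these conversions, but we borrow from [10] the idea of splitting the input into many random additive shares. Our algorithm builds on the randomized block power method [9].

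## 3. READING CLICK LOGS AS STREAMS

### 3.1 Problem Statement

A *log* is a sequence of ordered pairs $(u,v)$ of distinct URLs from a set $V$ of size $n$. Under the rule of [1], the pair $(u,v)$ arises, for example, from an impression that shows just $u$ and $v$ and has a click on $u$ alone. Let $w_{uv}$ count its occurrences, and let $A_{uv}=w_{uv}-w_{vu}$. The *net agreement* of a labeling $L$ is

$$A(L)=\sum_{L(u)>L(v)}A_{uv},$$

and $\mathrm{OPT}_K$ is its maximum over labelings with at most $K$ labels. A *segmentation* of an ordering is a labeling obtained by cutting it into intervals, with earlier intervals labeled higher.

**PROBLEM 1.** *Read the log $p$ times in the same order, keeping $S$ bits of state, and output with probability at least $2/3$ a $K$-labeling with $A(L)\ge\mathrm{OPT}_K/\alpha$. How small can the ratio $\alpha$ be?*

Running time is unrestricted, and in the lower bound the algorithm may consult a random string for free. Throughout, $n$ is sufficiently large, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. Information is measured in nats. The standard concentration inequalities we use can be found in [17].

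### 3.2 Labelings and Bilinear Forms

The *value* of a pair $x,y\in[-1,1]^n$ is $x^TAy$. Let $\Gamma$ be the largest value of any pair.

**LEMMA 1.** *Each pair $x,y$ determines, without reference to $A$, a list of $O(n^2)$ three-labelings, one of which has $A(L)\ge x^TAy/8$. Moreover, $\Gamma/8\le\mathrm{OPT}_3\le\mathrm{OPT}_n\le\lceil\log_2n\rceil\Gamma$.*

PROOF. A vector in $[-1,1]^n$ is a convex combination of the at most $n+1$ sign vectors obtained by thresholding it. So it suffices to list eight labelings for a pair of sign vectors.

Let $V_1,\dots,V_4$ be the sets on which $(x_u,y_u)$ equals $(+,+),(-,+),(-,-),(+,-)$. Write $A(P,Q)=\sum_{u\in P,v\in Q}A_{uv}$. Skew-symmetry gives $x^TAy=2\sum_iA(V_i,V_{i+1})$, with indices modulo 4. If $R$ holds the remaining URLs, the labelings $(R,V_i,V_{i+1})$ and $(V_i,V_{i+1},R)$ have average net agreement $A(V_i,V_{i+1})$. This proves the first claim, and with it $\Gamma/8\le\mathrm{OPT}_3$.

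For the last inequality, halve the label set recursively. Each depth contributes a sum $\sum_iA(P_i,Q_i)$ over disjoint sets. This is the expected value of the pair $\sum_i\epsilon_i1_{P_i}$, $\sum_i\epsilon_i1_{Q_i}$ for random signs $\epsilon_i$, so it is at most $\Gamma$. □

## 4. A LOWER BOUND FOR THREE OR MORE LABELS

**THEOREM 1.** *There is an absolute constant $C$ such that for all $p\ge1$ and $n\le S\le n^2$, some distribution on logs of length at most $n^{36}$ has the following property. Let any randomized $p$-pass, $S$-bit algorithm output an ordering of $V$. With probability at least $0.9$, we have $\mathrm{OPT}_3>0$, and every segmentation $L$ of that ordering has $A(L)\le C\cdot\mathrm{OPT}_3/\rho$.*

Every labeling is a segmentation of some ordering. Hence Problem 1 requires $\alpha\ge\rho/C$ for all $K\ge3$.

We hide a good labeling in noise and split the result into random shares, arranged in $p$ blocks. The hidden signal can be moved into any one block with almost no change to the distribution of the log. Using a different block for each pass, we show that a pass multiplies the algorithm's information about the signal by only $O(\rho^2)$.

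### 4.1 The Hard Logs

If $\rho\le9$, a log with one pair proves the theorem. So assume $\rho>9$, which forces $p\le\log_2n$. Put $m=\lfloor n/2\rfloor$, $d=m^2$, $k=m^{10}$ and $\lambda=\rho/9$. Then $1<\lambda\le n^{1/3}$, and since $40^pp\le81^p$,

$$\lambda(40\lambda^2)^p\,pS\le n^2/9\le m^2.\tag{1}$$

Identify $m\times m$ matrices with $\mathbb R^d$. Draw $a,b\in\{\pm1\}^m$ uniformly and a standard Gaussian matrix $Z$, all independently, and set

$$z=ab^T,\qquad\theta=\lambda z/\sqrt m,\qquad H=\theta+Z.$$

Note that $|\theta|\le n$. Draw independent *shares* $X_1,\dots,X_{pk}$ uniformly from $[-k,k]^d$, and let $X_0=H-\sum_{i\ge1}X_i$. Divide the indices $1,\dots,pk$ into blocks $B_1,\dots,B_p$ of size $k$, and let $B_0=\{0\}$. Call this distribution $\mathbb P_0$.

The log presents the blocks in the order $B_p,\dots,B_1,B_0$. Take $m$ URLs as rows and $m$ others as columns. To present a share, multiply it by $Q=m^{13}$ and round its entries. An entry $t$ in position $(u,v)$ becomes $|t|$ copies of $(u,v)$ if $t>0$, and of $(v,u)$ otherwise.

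The row–column block of $A/Q$ then differs from $H$ by at most $d(pk+1)/Q\le1$ in entrywise $\ell_1$ norm. With probability $1-o(1)$ the log has length $O(pm^{35})\le n^{36}$. Conditioning on this event changes probabilities by $o(1)$, so we analyze the unconditioned distribution, extending the algorithm arbitrarily to longer logs.

Fix the algorithm's random string. Its *transcript* lists the memory state after each reading of each share. For $j<p$, let $\tau_j$ be the transcript up to the moment when $B_j$ is about to be read for the $(j+1)$-st time. Let $\tau_p$ be the whole transcript. The order of the blocks gives the following property.

> $(\ast)$ For $j\ge1$, the transcript $\tau_j$ contains exactly $j$ readings of $B_j$, and all of them already lie in $\tau_{j-1}$.

For $j<p$ let $Y_j$ consist of $\tau_j$ and the shares in $B_{j+1}$, and let $Y_p=\tau_p$.

### 4.2 Moving the Signal into One Block

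For $1\le j\le p$ we define a second distribution $\mathbb P_j$. Draw $\theta$ as before, uniform $U_i\in[-k,k]^d$ for $i\ge1$, and standard Gaussians $N_i\in\mathbb R^d$ for $i\in B_j$, all independently. Set

$$X_i=U_i+\theta/k+N_i/\sqrt k\qquad(i\in B_j).$$

Set $X_i=U_i$ for the other $i\ge1$, and $X_0=-\sum_iU_i$.

**LEMMA 2.** *Let $T\subset B_j$ have size $d$, and write $N_T=(N_i)_{i\in T}$. The law of $(\theta,X,N_T)$ under $\mathbb P_j$ is within total variation $2m^{-3}$ of the law in which $(\theta,X)\sim\mathbb P_0$ and $N_T$ is an independent standard Gaussian.*

PROOF. Put $Z=\sum_iN_i/\sqrt k$. This is a standard Gaussian, and $X_0=\theta+Z-\sum_{i\ge1}X_i$. Given $\theta$ and the $N_i$, the vector $(X_i)_{i\ge1}$ is uniform on a translate of a cube of side $2k$. The translation has expected $\ell_1$ norm at most $d\sqrt k+\lambda m^{3/2}\le2m^7$. Removing it costs at most $m^{-3}$ in total variation.

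Next, $I(Z;N_T)=-\frac d2\ln(1-d/k)\le d^2/k=m^{-6}$. By Pinsker's inequality, making $N_T$ independent of $Z$ costs at most another $m^{-3}$. □

### 4.3 The Information Gained in a Pass

Let $I_j$ be the mutual information $I(\theta;Y_j)$ under $\mathbb P_j$. Since $Y_0$ is a function of $X_1,\dots,X_{pk}$, we have $I_0=0$. To bound the growth of $I_j$ we need two estimates. The first describes what a short message reveals about a small shift of a Gaussian.

**LEMMA 3.** *Partition $\mathbb R^d$ into at most $q$ measurable cells. Let $N$ be a standard Gaussian, $F$ its cell, and $\beta=\mathbb E[N\mid F]$. Then $\mathbb E|\beta|^2\le2\ln q$. For $|v|\le1$, the relative entropy of the cell of $N$ with respect to the cell of $N-v$ is at most $\frac12\mathbb E\langle v,\beta\rangle^2+O(|v|^3)$.*

PROOF. Let $\gamma$ denote Gaussian measure. Jensen's inequality gives $e^{\langle u,\beta\rangle}\le e^{|u|^2/2}/\gamma(F)$ for every $u$. Taking $u=\beta$ yields $|\beta|^2\le2\ln(1/\gamma(F))$, and averaging proves the first claim.

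Shifting by $-v$ multiplies the probability of $F$ by $\mathbb E[e^{-\langle v,N\rangle-|v|^2/2}\mid F]$. Put $R=\langle v,N-\beta\rangle$. Since $\mathbb E\beta=0$, the relative entropy equals $|v|^2/2-\mathbb E\ln\mathbb E[e^{-R}\mid F]$.

Let $s_r=\mathbb E[|R|^r\mid F]$. By Taylor's theorem and Jensen's inequality, $\mathbb E[e^{-R}\mid F]\ge1+\max(0,s_2/2-s_3/6)$. Its logarithm is therefore at least $s_2/2-s_3/6-s_2^2/8$. Finally, $\mathbb Es_2=|v|^2-\mathbb E\langle v,\beta\rangle^2$, while $\mathbb Es_3$ and $\mathbb Es_2^2$ are $O(|v|^3)$ because $\mathbb ER^4=O(|v|^4)$. □

The second estimate says that little information allows little correlation with $z$.

**LEMMA 4.** *Suppose that $I(z;Y)\le I$.*

*(a) If $Y$ determines a positive semidefinite $d\times d$ matrix $J$ with $\|J\|\le1$, then $\mathbb E\langle z,Jz\rangle\le4\,\mathbb E\operatorname{tr}J+8mI$.*

*(b) If $Y$ determines at most $n^2$ matrices $\Sigma\in\mathbb R^{m\times m}$ with $|\Sigma|\le1$, then $\mathbb E\max_\Sigma|\langle\Sigma,z\rangle|=O(I+\log n)$.*

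PROOF. By the Donsker–Varadhan inequality, $\mathbb Ef(z,Y)\le I$ whenever $\mathbb E_ze^{f(z,y)}\le1$ for each fixed $y$. Also, let $P$ be positive semidefinite with $\|P\|\le1/4$, and let $g$ be a standard Gaussian. Then

$$\mathbb E_ae^{a^TPa}=\mathbb E_g\mathbb E_ae^{\sqrt2\langle P^{1/2}g,a\rangle}\le\mathbb E_ge^{g^TPg}\le e^{2\operatorname{tr}P}.\tag{2}$$

(a) Fix $J$. We can write $\langle z,Jz\rangle=a^TJ_ba$ and $\operatorname{tr}J_b=b^TJ_*b$. Here $J_b$ and $J_*$ are positive semidefinite with norm at most $m$, and $\operatorname{tr}J_*=\operatorname{tr}J$. Applying (2) twice gives

$$\mathbb Ee^{\langle z,Jz\rangle/(8m)}\le\mathbb E_be^{\operatorname{tr}J_b/(4m)}\le e^{\operatorname{tr}J/(2m)}.$$

Take $f=(\langle z,Jz\rangle-4\operatorname{tr}J)/(8m)$.

(b) For fixed $\Sigma$, inequality (2) gives $\mathbb Ee^{\pm a^T\Sigma b/2}\le\mathbb E_be^{|\Sigma b|^2/8}\le e^{1/4}$. Take $f=\frac12\max_\Sigma|\langle\Sigma,z\rangle|-\ln(2n^2)-\frac14$. □

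**LEMMA 5.** *For $1\le j\le p$, we have $I_j\le36\lambda^2I_{j-1}+4\lambda^2pS/m$. Consequently $I_p\le m/\lambda$.*

PROOF. We work under $\mathbb P_j$.

*Step 1: one term per share.* Let $E_i$ be the set of values of share $i$ that are consistent with every state transition that $\tau_j$ records on that share. A transcript occurs exactly when $X_i\in E_i$ for all $i$. For $i\in B_j$ put

$$F_i=\{x:U_i+\theta/k+x/\sqrt k\in E_i\},$$

and let $\beta_i$ be the Gaussian barycenter of $F_i$ (zero if $F_i$ is null).

The shares outside $B_j$ are functions of $U=(U_i)$. So, given $(\theta,U)$, a transcript consistent with those shares has probability $\prod_{i\in B_j}\gamma(F_i)$. With $\theta$ replaced by zero, its probability would be $\prod_{i\in B_j}\gamma(F_i+v)$, where $v=\theta/\sqrt k$. Using the latter as a reference law,

$$I_j\le I(\theta;\tau_j\mid U)\le\sum_{i\in B_j}\mathbb E\ln\frac{\gamma(F_i)}{\gamma(F_i+v)}.$$

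In the $i$-th term, condition on $\theta$, $U$ and all Gaussians other than $N_i$. The transcript is then determined by the $j$ states that follow share $i$. Its level sets, as a function of $N_i$, are the possible sets $F_i$, and there are at most $2^{pS}$ of them. Since $k|v|^3=o(1)$, Lemma 3 gives

$$I_j\le\frac1{2k}\sum_{i\in B_j}\mathbb E\langle\theta,\beta_i\rangle^2+o(1),\qquad\mathbb E|\beta_i|^2\le\tfrac32pS.\tag{3}$$

*Step 2: the barycenters cannot align.* Split $B_j$ into groups of size $d$. For a group $T$ let $J_T=\frac1d\sum_{i\in T}\beta_i\beta_i^T$. The main term of (3) is the average of $\frac12\mathbb E\langle\theta,J_T\theta\rangle$ over the groups.

Given $(\theta,U,\tau_j)$, each $N_i$ is a Gaussian conditioned on $F_i$. Hence

$$J_T\preceq\mathbb E[W\mid\theta,U,\tau_j],\qquad\text{where }W=\tfrac1d\textstyle\sum_{i\in T}N_iN_i^T.$$

The norm bound for square Gaussian matrices states that $\Pr[\|W\|>(2+t)^2]\le e^{-dt^2/2}$. By Jensen's inequality, $\mathbb E(\|J_T\|-9)_+\le e^{-\Omega(d)}$. So the matrix $J=J_T/\max(9,\|J_T\|)$ has norm at most 1 and satisfies

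$$\mathbb E\langle\theta,J_T\theta\rangle\le\frac{9\lambda^2}m\mathbb E\langle z,Jz\rangle+o(1),\qquad9\,\mathbb E\operatorname{tr}J\le\tfrac32pS.\tag{4}$$

*Step 3: the barycenters were fixed one stage earlier.* By $(\ast)$, the transcript $\tau_{j-1}$ determines $E_i$ for each $i\in B_j$. Also $F_i=N_i+\sqrt k(E_i-X_i)$. Hence $J$ is a function of $(Y_{j-1},N_T)$.

Apply Lemma 2 to $\mathbb P_j$ and, if $j>1$, to $\mathbb P_{j-1}$. The law of $(\theta,Y_{j-1},N_T)$ is then within $4m^{-3}$ of its law under $\mathbb P_{j-1}$ with an independent $N_T$. Under that law, Lemma 4(a) applies with $I=I_{j-1}$. The function $\langle z,Jz\rangle-4\operatorname{tr}J$ is bounded in absolute value by $4d$, so under $\mathbb P_j$

$$\mathbb E\langle z,Jz\rangle\le4\,\mathbb E\operatorname{tr}J+8mI_{j-1}+O(1/m).$$

Together with (3) and (4), this gives $I_j\le36\lambda^2I_{j-1}+3\lambda^2pS/m+o(1)$, which implies the stated recurrence. By induction $I_j\le(40\lambda^2)^jpS/m$, and (1) gives $I_p\le m/\lambda$. □

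### 4.4 Proof of Theorem 1

With probability $1-o(1)$, Lemma 1 gives

$$\mathrm{OPT}_3/Q\ge(a^THb-1)/8\ge\lambda m^{3/2}/16.$$

For a labeling $L$, let $\Sigma_L$ be the $m\times m$ matrix whose entry is $1$, $0$ or $-1$ according as the row is labeled above, equal to or below the column. Then

$$A(L)/Q\le\langle\Sigma_L,\theta\rangle+\langle\Sigma_L,Z\rangle+1.$$

It suffices to bound each inner product by $O(m^{3/2})$ with probability $0.97$, simultaneously for all segmentations of the output.

*The signal.* For an interval $R$ of the output ordering, let $\Sigma_R$ be the sign matrix of the ordering restricted to pairs inside $R$. Its Frobenius norm is at most the number $\#R$ of URLs in $R$. A segmentation into $R_1,R_2,\dots$ has $\Sigma_L=\Sigma_V-\sum_i\Sigma_{R_i}$. Therefore

$$\langle\Sigma_L,\theta\rangle\le\frac{2n\lambda}{\sqrt m}\max_R\frac{|\langle\Sigma_R,z\rangle|}{\#R}.$$

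By Lemmas 4(b) and 5, the right side has expectation $O(\lambda\sqrt m\,(m/\lambda+\log n))=O(m^{3/2})$ under $\mathbb P_p$. Markov's inequality and Lemma 2 give the required bound under $\mathbb P_0$.

*The noise.* We use the halving argument of de la Vega [8]. The matrix $\Sigma_L$ is the average of the sign matrices of the orderings that refine $L$, so it suffices to bound the maximum over all orderings. Halve an ordering recursively. At depth $\ell\ge1$, at most $n^2/2^{\ell-1}$ pairs are newly separated, and their sign pattern has at most $2^{\ell n}$ possibilities. The expected maximum contribution of this depth is thus $O(n^{3/2}\sqrt{\ell/2^\ell})$. The sum over $\ell$ is $O(m^{3/2})$, and Markov's inequality finishes the proof. □

**Remark:** Almost all preferences in these logs cancel, and some such cancellation is necessary. If $\mathrm{OPT}_K$ is at least an $\varepsilon$ fraction of the log's length, then a uniform sample of $O(n\log K/\varepsilon^2)$ pairs yields ratio 2, by Hoeffding's inequality and a union bound.

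## 5. A MATCHING ALGORITHM

**THEOREM 2.** *For every constant $c$ there is a constant $c'$ with the following property. Let $p\ge1$ and $n\log^{c'}n\le S\le n^2$. There is a randomized $p$-pass, $S$-bit algorithm, with unrestricted running time, that on every log of length at most $n^c$ outputs a three-labeling satisfying $A(L)\ge\mathrm{OPT}_n/(\rho\log^{c'}n)$ with probability at least $0.9$.*

The exponent has a simple source. Both $x$ and $y$ are built from $p$ multiplications by $A$, so $x^TAy$ contains $2p+1$ factors of $A$. There are two difficulties. The URLs need weights that become known only as the passes proceed, and the final vectors must lie in $[-1,1]^n$.

### 5.1 The Algorithm

Assume that $A\ne0$. Assume also that $p\le\log_2n$, since further passes change $\rho$ by only a constant factor. Given $1\le s\le n$, we use $ns\,\mathrm{polylog}\,n$ bits. For a large constant $C_1$, put

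$$\alpha=192p\,(n/s)^{1/(2p+1)},\qquad r=\lceil C_1(s+\ln n)\ln n\rceil,\qquad\kappa=C_1\sqrt{\ln n}.$$

Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$. We run the next two steps in parallel for every power of two $h\in[n^{-2},4n^c]$.

**Multiplying:** Store standard Gaussian $n\times r$ matrices $G,G'$, with entries rounded to precision $n^{-4}$. Store also random sign matrices $R_1,\dots,R_p$, each with $\Theta(\log n)$ columns. Starting from $M_0=\mathrm{Id}$ and $D_0=h\,\mathrm{Id}$, define

$$M_j=D_j^{-1}AM_{j-1},$$

with the diagonal matrix $D_j$ chosen as follows.

We keep only the products of the $M_j$ with the stored matrices, and one pass multiplies such products by $A$. Since $R_j$ is independent of $M_{j-1}$, the product $AM_{j-1}R_j$ gives, with probability $1-1/n$, an estimate of each row norm of $AM_{j-1}$ that lies between the norm and twice the norm. Let $(D_j)_{uu}$ be the least power of two that is at least both $(D_{j-1})_{uu}$ and the estimate for row $u$.

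Write $M=M_p$ and $D=D_p$, and let $t_j$ be the sum of the row norms of $AM_{j-1}$. Then every row of every $M_j$ has norm at most 1, and

$$D_0\preceq\dots\preceq D_p,\qquad\operatorname{tr}D\le nh+4\textstyle\sum_jt_j.\tag{5}$$

All products can be kept exactly, with $O(p\log n)$ bits per entry.

**Listing Candidates:** There are two kinds of candidate pairs.

1. The pairs $(\operatorname{sign}(AM_{j-1}g),\ \operatorname{clip}(M_{j-1}g/\kappa))$, for each $j$ and each column $g$ of $R_j$.
2. The pairs $(\operatorname{clip}(MG\xi),\ \operatorname{clip}(MG'\xi))$, for $\xi$ in an $n^{-3}$-net of the unit sphere of $\mathbb R^r$.

Lemma 1 turns these into $n^{O(r)}$ three-labelings, which can be enumerated one at a time.

**Selecting:** We output the labeling, over all $h$, with the largest estimated net agreement. The estimates come from the following sketch, which is built during the first pass with $q=O(r\log n)$. Its proof is in the Appendix.

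**LEMMA 6.** *One pass and $nq\,\mathrm{polylog}\,n$ bits suffice to build a sketch with the following property. For any $2^q$ labelings chosen independently of the sketch, with probability $0.99$ it estimates all their net agreements within $t_1/\log n$.*

### 5.2 Why a Good Candidate Exists

Condition on $R_1,\dots,R_p$ and on the success of the row estimates, so that $M$ and $D$ are fixed. Put $\sigma=\Gamma/\operatorname{tr}D$, $\delta=\sigma/16$ and $|x|_D=|D^{1/2}x|$. We first show that $M$ reaches every direction that matters, although the weights changed from pass to pass.

**LEMMA 7.** *There is a skew-symmetric matrix $\tilde A$ such that, for all $x,y\in\mathbb R^n$:*

*(a) $|x^T(A-\tilde A)y|\le\frac\sigma8|x|_D|y|_D$;*

*(b) $D^{-1}\tilde Ay=M\zeta$ for some $\zeta$ with $|\zeta|\le\delta^{1-p}|y|_D/\sqrt h$.*

PROOF. Let $B=D^{-1/2}AD^{-1/2}$ and $W=D^{1/2}M/\sqrt h$. We claim that

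$$|W^Tu|\ge|Bu|^p\quad\text{for every unit vector }u.\tag{6}$$

Define $f_p=D^{-1/2}u$ and $f_{j-1}=D_{j-1}^{-1}A^Tf_j$, and let $q_j=f_j^TD_jf_j$. Then $q_p=1$, $q_{p-1}\ge|Bu|^2$ and $q_0=|W^Tu|^2$. For $0<j<p$, skew-symmetry, Cauchy–Schwarz and $D_{j-1}\preceq D_{j+1}$ give

$$q_j=f_j^TA^Tf_{j+1}=-f_{j+1}^TD_{j-1}f_{j-1}\le\sqrt{q_{j+1}q_{j-1}}.$$

If $Bu\neq0$, every ratio $q_{j-1}/q_j$ is therefore at least $|Bu|^2$. This proves (6).

Let $\Pi$ project onto the eigenvectors of $WW^T$ with eigenvalue at least $\delta^{2p}$, and set $\tilde A=D^{1/2}\Pi B\Pi D^{1/2}$. By (6), $\|B(\mathrm{Id}-\Pi)\|\le\delta$. Since $B$ is skew-symmetric, $\|B-\Pi B\Pi\|\le2\delta$, which is (a).

For $u$ in the range of $\Pi$ we have $|W^Tu|\ge\delta^p|u|$, so (6) gives $|Bu|\le\delta^{1-p}|W^Tu|$. Choose $u$ in this range with $WW^Tu=\Pi B\Pi D^{1/2}y$. Then

$$|W^Tu|^2=u^TB\Pi D^{1/2}y\le\delta^{1-p}|W^Tu|\,|y|_D,$$

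so $\zeta=W^Tu/\sqrt h$ satisfies (b). □

Clipping an arbitrary vector from Lemma 7 could destroy its value. We avoid this by solving a penalized problem whose optimality conditions already include the clipping. Write $\varphi(w,w')=\operatorname{clip}(Mw)^TA\operatorname{clip}(Mw')$.

**LEMMA 8.** *If $\sigma\ge16$, there are $\zeta,\zeta'$ with $|\zeta|^2+|\zeta'|^2\le\delta^{-(2p+1)}\operatorname{tr}D/h$ such that $\mathbb E\varphi(\zeta+g,\zeta'+g')\ge\operatorname{tr}D/8$ for independent standard Gaussians $g,g'$.*

PROOF. For each URL $u$ let $F_u(t)=\mathbb E\operatorname{clip}(t+(Mg)_u)$. This function is odd, nondecreasing and 1-Lipschitz. Since $(Mg)_u$ has variance at most 1, we have $F_u'\ge1/2$ on $[-1/2,1/2]$.

Let $\Phi_u$ be the convex conjugate of $t\mapsto\int_0^tF_u$. It is continuous on $[-1,1]$ and infinite elsewhere. The bounds on $F_u$ give $\Phi_u(x)\ge x^2/2$ for all $x$, and $\Phi_u(x)\le x^2$ for $|x|\le1/4$. By Fenchel duality, the unique maximizer of $xt-\Phi_u(x)$ is $x=F_u(t)$.

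Put $E_0=\operatorname{tr}D/\sigma$, and define

$$E(x,y)=\sum_uD_{uu}\big(\Phi_u(x_u)+\Phi_u(y_u)\big),\qquad P(E)=\frac\sigma8\Big(E+\frac{E^2}{E_0}\Big).$$

Let $(x,y)$ maximize $x^T\tilde Ay-P(E(x,y))$ over $[-1,1]^{2n}$.

To bound this maximum, scale a pair of value $\Gamma$ by $\sigma^{-1/2}\le1/4$. The scaled pair has $E\le2E_0$, and so its penalty is at most $\frac34\operatorname{tr}D$. By Lemma 7(a), its bilinear term is at least $\frac78\operatorname{tr}D$. The maximum is thus at least $\operatorname{tr}D/8$. At the maximizer we have $E\ge\frac12(|x|_D^2+|y|_D^2)\ge|x|_D|y|_D$, so Lemma 7(a) gives

$$x^TAy\ge x^T\tilde Ay-P(E)\ge\operatorname{tr}D/8.$$

Let $\mu=P'(E)$ at the maximizer. Then $x$ maximizes the concave function $x\mapsto x^T\tilde Ay-\mu E(x,y)$. Otherwise, a small step toward a better point would increase the original objective. Hence $x_u=F_u((D^{-1}\tilde Ay/\mu)_u)$, and likewise $y_u=F_u((-D^{-1}\tilde Ax/\mu)_u)$.

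By Lemma 7(b), these arguments are the coordinates of $M\zeta$ and $M\zeta'$, for vectors with

$$|\zeta|^2+|\zeta'|^2\le\frac{\delta^{2-2p}}h\cdot\frac{2E}{\mu^2}.$$

Since $\mu=\frac\sigma8(1+2E/E_0)$, we have $\mu^2\ge\sigma^2E/(8E_0)$. So $2E/\mu^2\le16\operatorname{tr}D/\sigma^3\le\operatorname{tr}D/\delta^3$, which is the claimed norm bound. Finally, $\operatorname{clip}(M(\zeta+g))$ and $\operatorname{clip}(M(\zeta'+g'))$ are independent, with means $x$ and $y$. □

The algorithm does not know $\zeta$ or $\zeta'$. The next lemma, proved in the Appendix, shows that searching a random subspace is enough.

**LEMMA 9.** *Let $\mathcal G\subseteq\mathbb R^{2n}$ be closed. Suppose that $\Pr[\zeta+g\in\mathcal G]\ge1/n$ for some $\zeta$ with $|\zeta|^2\le s$, where $g$ is a standard Gaussian. If $\bar G$ is a standard Gaussian $2n\times r$ matrix, then with probability at least $0.98$ some unit vector $\xi$ has $\bar G\xi\in\mathcal G$.*

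### 5.3 Proof of Theorem 2

Consider a run with $\Gamma/\alpha\le nh\le2\Gamma/\alpha$. For a random sign vector $g$, the quantity $\|AM_{j-1}g\|_1$ has mean $\Omega(t_j)$ by Khintchine's inequality, and second moment at most $t_j^2$. By Paley–Zygmund, it is $\Omega(t_j)$ with constant probability. By Hoeffding's inequality, with probability $1-o(1)$ no candidate of the first kind is clipped. So with probability $1-o(1)$, for every $j$ some candidate has value $\Omega(t_j/\kappa)$.

If some $t_j\ge\Gamma/\alpha$, this is already $\Omega(\Gamma/(\kappa\alpha))$. Otherwise (5) gives $\Gamma/\alpha\le\operatorname{tr}D\le6p\Gamma/\alpha$. Then $\delta\ge2(n/s)^{1/(2p+1)}$, so $\sigma\ge16$, and $\operatorname{tr}D/h\le6pn$. Lemma 8 yields

$$|\zeta|^2+|\zeta'|^2\le6p\,2^{-(2p+1)}s\le s,\qquad\mathbb E\varphi(\zeta+g,\zeta'+g')\ge\Gamma/(8\alpha).$$

Since $\varphi\le\Gamma$, the set $\mathcal G=\{\varphi\ge\Gamma/(16\alpha)\}$ has probability at least $1/(16\alpha)\ge1/n$ under this shifted Gaussian. By Lemma 9, with probability $0.98$ some unit $\xi$ has $(G\xi,G'\xi)\in\mathcal G$ before rounding.

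With probability $1-o(1)$, rounding $G,G'$ and moving $\xi$ to the net change $G\xi$ and $G'\xi$ by $O(n^{-2})$. The rows of $M$ have norm at most 1, so $\varphi$ changes by $O(\Gamma/n^2)$. Thus a candidate of the second kind has value $\Omega(\Gamma/\alpha)$.

In both cases, Lemma 1 shows that the best listed labeling has net agreement $\Omega(\max(t_1,\Gamma/\alpha)/\kappa)$. The error $t_1/\log n$ of Lemma 6 is of smaller order, so the output has at least half this net agreement. By Lemma 1 again, the ratio against $\mathrm{OPT}_n$ is $O(\alpha\kappa\log n)$. Taking $s=S/(n\,\mathrm{polylog}\,n)$ completes the proof. □

## 6. SUMMARY AND FUTURE WORK

The two-label rule of [1] is exact with one pass and $O(n\log n)$ bits on logs of polynomial length. For three or more labels, and $n\,\mathrm{polylog}\,n\le S\le n^2$, the best worst-case ratio on such logs is $(n^2/S)^{1/(2p+1)}$ up to polylogarithmic factors. Replacing Δ-ORDER or PAGERANK by another ordering rule within the same resources cannot avoid this loss.

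Several questions remain. Our algorithm searches $n^{O(r)}$ candidates, and we do not know whether the whole trade-off can be attained in polynomial time. Our hard logs are long and adversarially ordered, so shorter or randomly ordered logs may allow better ratios. The results are also asymptotic in the number of URLs, and they do not bear on the small per-query graphs in the experiments of [1].

## APPENDIX

### A. PROOF OF LEMMA 6

For each level $\ell=0,\dots,\lceil\log_2n\rceil$, store $O(\log n)$ independent random maps from the rows of $A$ to $\lceil n/2^\ell\rceil$ buckets. Give each bucket $2^\ell b$ counters, where $b=\Theta(\log^2n)$. As in [3], a counter holds a randomly signed sum of the entries of $A$ in the bucket's rows. The signs are 4-wise independent across all counters and entries. Using a fresh sign matrix, also compute estimates $e_u\in[|A_u|,2|A_u|]$ of the row norms, which are all valid with probability $1-o(1)$. This takes $n\,\mathrm{polylog}\,n$ bits.

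After the pass, let $\bar e\le2t_1/n$ be the mean of the $e_u$. Let $\ell(u)$ be the least level with $e_u\le2^{\ell(u)}\bar e$, so that $\sum_u2^{\ell(u)}\le3n$. Under a map of level $\ell(u)$, the other rows in the bucket of $u$ have estimates of expected total at most $2^{\ell(u)}\bar e$. So with probability $1-o(1)$, every row $u$ lies in some bucket of level $\ell(u)$ whose estimates total at most $3\cdot2^{\ell(u)}\bar e$. Assign $u$ to one such bucket. The same quantity bounds the Frobenius norm of that bucket's submatrix.

Now $A(L)=\sum_u\langle A_u,T_u\rangle$, where $T_{uv}=1$ if $L(u)>L(v)$ and $T_{uv}=0$ otherwise. Take a bucket of level $\ell$ with $\nu\ge1$ assigned rows. Multiply each counter by the identically signed sum of the entries of $T$ in the assigned rows, and average over the counters. This estimates the contribution of those rows without bias, with variance at most

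$$\frac{2\,(3\cdot2^\ell\bar e)^2\,\nu n}{2^\ell b}=\frac{18\,\bar e^2n}{b}\,2^\ell\nu.$$

The errors of different buckets are uncorrelated, so the total variance is at most $216\,t_1^2/b$. By Chebyshev's inequality, the error is at most $t_1/\log n$ with probability $0.9$. Keep $O(q)$ independent copies of the counters, take medians, and apply a union bound over the labelings. □

### B. PROOF OF LEMMA 9

We use hypercontractivity to show that a random subspace meets a set, an idea that appears in [12].

Write $\zeta=|\zeta|e$ with $e$ a unit vector. By Fubini's theorem there is a number $t$, with $|t|\le\sqrt s+\sqrt{2\ln(4n)}$, for which the slice $\mathcal G_t=\{w\perp e:te+w\in\mathcal G\}$ has Gaussian measure $\psi\ge1/(2n)$.

Decompose $\bar G=ef^T+G_\perp$, where $f\in\mathbb R^r$ is a standard Gaussian and $G_\perp$ is independent of $f$, with columns in $e^\perp$. With probability $1-o(1)$ we have $|f|^2\ge r/2$. Fix such an $f$, and let $\xi$ be uniform among the unit vectors with $\langle f,\xi\rangle=t$. Define

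$$\chi=\Pr\nolimits_\xi[G_\perp\xi\in\mathcal G_t].$$

Then $\mathbb E\chi=\psi$, and $\chi>0$ implies the conclusion of the lemma.

Take two independent choices $\xi,\xi'$. The vectors $G_\perp\xi$ and $G_\perp\xi'$ are standard Gaussians in $e^\perp$ with correlation $\eta=\langle\xi,\xi'\rangle$. By Gaussian hypercontractivity [15, Chapter 11], both lie in $\mathcal G_t$ with probability at most

$$\psi^{2/(1+|\eta|)}\le\psi^2(2n)^{2|\eta|}.$$

Moreover $|\eta|\le2t^2/r+|\omega|$, where $\omega$ is the inner product of two random unit vectors in $\mathbb R^{r-1}$. The variable $\omega$ is subgaussian at scale $O(r^{-1/2})$. Since $r\ge C_1(s+\ln n)\ln n$, a large $C_1$ gives $\mathbb E(2n)^{2|\eta|}\le1.01$. Hence $\Pr[\chi>0]\ge(\mathbb E\chi)^2/\mathbb E\chi^2\ge0.99$. □
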